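\documentclass{article}
\usepackage[a4paper, total={5.5in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\ew}{\varnothing}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}

\title{Spectral Learning Without Negative Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the \emph{negative probability problem} for observable operator models, predictive state representations and weighted automata, which we jointly call linear transducers. Spectral algorithms learn these models efficiently, but their output may give negative probability to some words, and this property is undecidable in general. It has been open whether spectral learning can return a genuine probability model without changing the model class. We show that it can. Under the usual conditioning hypothesis, we rescale each estimated operator and add a rank-one term. With high probability, the result is a model of the same dimension that is nonnegative and normalized on words of every length. From $N$ samples, it gives each word $w$ at least $(1-\eta)^{|w|+2}$ times its true probability, where $\eta=O(N^{-1/2})$. This yields the optimal dependence on horizon and accuracy in total variation, and a log-loss bound on every sequence. The same algorithm learns finitely correlated quantum states properly. A classical target only needs to be approximately of low rank, uniformly over histories. Uniformity cannot be dropped: we construct a well-conditioned spectral estimate with negligible average error that is far from every valid model of polynomial dimension.
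\end{abstract}

\section{Introduction}

Many sequence models compute the probability of a word by multiplying one matrix per symbol. Hidden Markov models do this with nonnegative matrices. Allowing arbitrary real entries gives observable operator models~\cite{jaeger}, predictive state representations~\cite{littman} and stochastic weighted automata~\cite{balle}. This larger class is also easier to fit. One estimates a finite block of the Hankel matrix and recovers the operators by a singular value decomposition and a regression~\cite{bdr,boots,hkz}.

The method has a well-known defect: its output need not be a probability model. Arbitrarily small errors in the data can make the probability of a long word negative. The defect cannot be checked for in general, since nonnegativity of such a model is undecidable~\cite{wiewiora}. This is the \emph{negative probability problem}~\cite{adhikary,noom}. Zhao and Poupart~\cite{sober} ask: ``Can we modify spectral learning to ensure that all probabilities are non-negative?'' They also point out that the usual heuristic fixes lack finite-sample bounds. The same defect appears in quantum tomography, where the spectral reconstruction of a state need not be a state~\cite{fanizza}.

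There have been two kinds of response. One is to clip and renormalize the predictions, or to flip their signs~\cite{cohen,sober}. The result is no longer a linear model, so its marginals and expectations can no longer be computed by matrix products. The other is to use a family that is nonnegative by construction, such as hidden Markov models or their quadratic and quantum analogues~\cite{adhikary,qwa,noom}. These families miss some finite-rank processes in every finite dimension~\cite{flw}. We want an efficient learner that covers the whole linear class and stays inside it.

Our starting point is the work of Cifuentes on approximate homomorphisms between transducers~\cite{cifuentes}. He compares two nearby systems by evaluating their Hankel rows on a fixed set of suffixes. He then measures the error by the coefficients needed to write it as a combination of Hankel rows, which he calls the atomic norm. Reading a symbol sends rows to rows, so this error is never amplified. We apply the idea to the true system and its spectral estimate, and we also keep track of the \emph{signs} of the coefficients. A nonnegative combination of true rows makes only nonnegative predictions. Hence an error with small coefficients becomes harmless once we add a small positive multiple of each row that it involves.

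\paragraph{Our Contributions.} We allow systems with inputs throughout, and prove the following.
\begin{enumerate}
\item We define an order-theoretic version of approximate homomorphism. Any linear model that receives one from a genuine system can be made valid by an explicit rank-one correction (Theorem~\ref{thm:repair}).
\item Average accuracy does not suffice for a repair. We give a well-conditioned spectral estimate of dimension $n+2$ and error $n^{-\Omega(\log n)}$ such that every valid model with nontrivial accuracy has dimension $n^{\Omega(\log n/\log\log n)}$ (Theorem~\ref{thm:lower}).
\item If the target has rank $r$, exactly or approximately after every history, the corrected spectral estimate is a valid model of dimension $r$ (Theorem~\ref{thm:main}). It is computed in polynomial time. Error $\alpha$ at horizon $t$ takes $O(t^2/\alpha^2)$ samples, which is optimal for learners that see windows of fixed length.
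\item For a finitely correlated quantum state, the same algorithm returns positive semidefinite matrix product operators of the same bond dimension, for all chain lengths at once (Theorem~\ref{thm:quantum}).
\end{enumerate}

The third result answers the question of Zhao and Poupart. It is compatible with undecidability because the learner never tests validity. Validity is witnessed by a cone that belongs to the unknown target and appears only in the analysis.

Section~\ref{sec:models} recalls linear transducers and the spectral estimate. Section~\ref{sec:cone} introduces cone reductions and the correction. Section~\ref{sec:results} contains the negative result and the two positive ones, and Section~\ref{sec:conclusion} discusses limitations and open questions. The proofs are in the Appendix.

\paragraph{Related work.} Hsu, Kakade and Zhang~\cite{hkz} proved an $O(t^2/\alpha^2)$ bound for well-conditioned hidden Markov models. The closest work to ours is that of Fanizza, Galke, Lumbreras, Rouz\'e and Winter~\cite{fanizza}, who extend such bounds to general finite-rank processes and to finitely correlated states. They use the order structure of the target to control error propagation. In both works the output is a signed model.

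Valid models can be learned when there is more structure to recover, as for nondegenerate hidden Markov models~\cite{ahk,mossel} or residual automata~\cite{glaude}. Liu and Moitra~\cite{liu} remove the conditioning hypothesis by using conditional queries, but their output is a nonlinear sampler. We know of no earlier efficient learner with a valid linear output for general well-conditioned targets.

Several of our ingredients are classical. Validity was characterized through invariant cones by Heller~\cite{heller} and Jaeger~\cite{jaeger}. Our correction has the form of the teleportation step in PageRank~\cite{brin}. The lower bound combines a dual polynomial with a spectral norm estimate, as in the pattern matrix method~\cite{sherstov}. The contrast between average error and error after every history is suggested by~\cite{cifuentes}, where it governs the stability of predictive transducers.

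\section{Linear transducers and their spectral estimates}\label{sec:models}

\subsection{Valid transducers}

Let $\A$ and $\Out$ be finite sets of inputs and outputs. Put $\Sigma=\A\times\Out$ and $m=|\Out|$, and write $\ew$ for the empty word. An ordinary stochastic process is the case $|\A|=1$.

\begin{definition}
An \textbf{interface} is a function $F:\Sigma^*\to[0,\infty)$ with $F(\ew)=1$ and $\sum_o F(w(a,o))=F(w)$ for every word $w$ and input $a$. Its \textbf{rank} is the rank of the Hankel matrix $(F(uv))_{u,v\in\Sigma^*}$.
\end{definition}

Thus $F(w)$ is the probability of the outputs of $w$ when its inputs are applied. A policy $\pi$ draws each input from a distribution that may depend on the past. Let $\pi(w)$ be the product of the probabilities with which it draws the inputs of $w$. The first $t$ steps then have the law $F^\pi_t(w)=\pi(w)F(w)$ on $\Sigma^t$.

\begin{definition}
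A \textbf{linear transducer} of dimension $r$ is a tuple $G=(\xi,(M_\sigma)_{\sigma\in\Sigma},\lambda)$, where $\xi\in\R^r$ is a row vector, each $M_\sigma$ is an $r\times r$ matrix and $\lambda\in\R^r$ is a column vector. It computes
\[
F_G(w)=\xi M_w\lambda,\qquad M_{\sigma_1\cdots\sigma_t}=M_{\sigma_1}\cdots M_{\sigma_t}.
\]
We call $G$ \textbf{valid} if $F_G$ is an interface.
\end{definition}

\subsection{The spectral estimate}

Fix a set $U$ of $p$ prefixes and a set $V$ of $q$ suffixes, both containing $\ew$. For an interface $F$, consider the row vectors $h(w)=(F(wv))_{v\in V}$. The \emph{tables} of $F$ are the $p\times q$ matrices $H$ and $H_\sigma$ with rows $h(u)$ and $h(u\sigma)$, for $u\in U$. The learner is given estimates $\hat H$ and $\hat H_\sigma$ of them.

Unmarked norms are Euclidean or operator norms. We write $s_r(X)$ for the $r$-th largest singular value of $X$, and $X^+$ for its pseudoinverse.

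\begin{definition}
Let the columns of $Q\in\R^{q\times r}$ be the top $r$ right singular vectors of $\hat H$. The \textbf{spectral estimate} $\hat G$ is given by
\[
\hat\xi=\hat H(\ew,\cdot)\,Q,\qquad
\hat M_\sigma=(\hat HQ)^+\hat H_\sigma Q,\qquad
\hat\lambda=(\hat HQ)^+\hat H(\cdot,\ew).
\]
\end{definition}

If the tables are exact and both $F$ and $H$ have rank $r$, then $\hat G$ computes $F$. However, validity can be lost under any perturbation.

\begin{example}\label{ex:two}
\normalfont A hidden bit is initially uniform. At each step the system outputs $1$ with probability $1/4$ if the bit is $0$, and with probability $3/4$ if it is $1$. The bit then changes from $0$ to $1$ with probability $\theta$, and never changes back. This defines a linear transducer of dimension $2$ computing a function $F_\theta$. For $U=V=\{\ew,1\}$ we have $\det H=(1+\theta)/16$, and $s_2(H)\ge1/32$ for all $\theta\in[0,1]$. The $t$-th output is $1$ with probability
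\begin{equation}\label{eq:marginal}
\tfrac34-\tfrac14(1-\theta)^{t-1}.
\end{equation}
The same matrices make sense for $\theta<0$, and their tables approach those of $F_0$ as $\theta\to0$. On these tables the spectral estimate computes $F_\theta$. It is invalid, because~\eqref{eq:marginal} is eventually negative.
\end{example}

\section{Approximate reductions and the cone of histories}\label{sec:cone}

\subsection{Cone reductions}

An approximate linear reduction in~\cite{cifuentes} nearly preserves the initial vector, the dynamics and the readout. We keep these three conditions and make two changes. Errors are bounded in an order instead of a norm, and the error after a history is measured relative to the probability of that history.

Given a map $\phi:\Sigma^*\to\R^r$, let $K$ be the cone of finite nonnegative combinations of the row vectors $\phi(w)$. Write $x\preceq y$ if $y-x\in K$, and $|x|\preceq y$ if $-y\preceq x\preceq y$.

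\begin{definition}\label{def:cone}
An \textbf{$\varepsilon$-cone reduction} from an interface $F$ to a linear transducer $G$ consists of a map $\phi:\Sigma^*\to\R^r$ and a \textbf{centre} $c\in K$ with $c\lambda=1$, such that for all $w$ and $\sigma$,
\begin{align}
|\xi-\phi(\ew)|&\preceq\varepsilon c,\label{eq:init}\\
|\phi(w)M_\sigma-\phi(w\sigma)|&\preceq\varepsilon F(w)\,c,\label{eq:step}\\
|\phi(w)\lambda-F(w)|&\le\varepsilon F(w).\label{eq:read}
\end{align}
\end{definition}

Here $F$ may have infinite rank and $G$ may be invalid. Condition~\eqref{eq:step} allows a step of $G$ to leave $K$, but only so far that a small multiple of $c$ brings it back.

\subsection{Repairing a transducer}

We reserve a fraction $\eta$ of the mass at each step, and restart all the missing mass at the centre.

\begin{definition}
Let $c\lambda=1$ and $\eta\in[0,1]$. For each input $a$ define the column vector $\ell_a=\lambda-(1-\eta)\sum_oM_{(a,o)}\lambda$. The \textbf{repair} of $G$ with centre $c$ and rate $\eta$ is $\tilde G=(\tilde\xi,(\tilde M_\sigma),\lambda)$, where
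\[
\tilde\xi=(1-\eta)\xi+\bigl(1-(1-\eta)\xi\lambda\bigr)c,\qquad
\tilde M_{(a,o)}=(1-\eta)M_{(a,o)}+\frac1m\,\ell_a c .
\]
\end{definition}

Computing the repair requires neither $\phi$ nor $K$.

\begin{theorem}\label{thm:repair}
Suppose there is an $\varepsilon$-cone reduction from $F$ to $G$ with centre $c$, and let $4m\varepsilon\le\eta\le1$. Then the repair $\tilde G$ is valid, and $\tilde F=F_{\tilde G}$ satisfies
\begin{equation}\label{eq:dom}
\tilde F(w)\ge(1-\eta)^{|w|+2}F(w)\qquad\text{for every }w\in\Sigma^*.
\end{equation}
\end{theorem}

Since $F$ and $\tilde F$ are both normalized, this one-sided bound controls the usual distances.

\begin{corollary}\label{cor:dist}
Suppose that two interfaces satisfy~\eqref{eq:dom} with $\eta\le1/2$. Then for every policy $\pi$ and horizon $t$,
\[
\TV(F^\pi_t,\tilde F^\pi_t)\le(t+2)\eta,\qquad
\mathrm{KL}(F^\pi_t\,\|\,\tilde F^\pi_t)\le2(t+2)\eta .
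\]
Moreover, $\ln(F(w)/\tilde F(w))\le2(|w|+2)\eta$ whenever $F(w)>0$.
\end{corollary}

The last bound remains informative at all lengths. On every possible sequence, the excess log-loss per symbol is $O(\eta)$. No mixing assumption or lower bound on conditional probabilities is needed.

\section{Valid models near a spectral estimate}\label{sec:results}

We now ask when a spectral estimate can be replaced by a valid model of similar size.

\subsection{Non-existence of small valid models under average accuracy}

One might expect that a signed model with negligible error can always be repaired, perhaps with a polynomial increase in dimension. This is false, even with exact, well-conditioned tables and unlimited computation.

\begin{theorem}\label{thm:lower}
For all sufficiently large $n$ there are an interface $F$ with $4n+1$ inputs and two outputs, sets $U,V$ of $r=n+2$ words of length at most two, and a policy $\pi$, such that the following hold for $t=(2n+1)n^3$.
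\begin{enumerate}
\item The tables of $F$ satisfy $s_r(H)\ge n^{-2}$.
\item The spectral estimate $\hat G$ computed from the exact tables satisfies
\[
\sum_{w\in\Sigma^t}\pi(w)\,|F_{\hat G}(w)-F(w)|\le n^{-(\ln n)/3}.
\]
\item Every interface $F'$ with $\TV(F^\pi_t,(F')^\pi_t)\le1-e^{-\sqrt n}$ has rank at least $n^{\ln n/(7\ln\ln n)}$.
\end{enumerate}
\end{theorem}

In the construction, the bias of an output is a scaled inner product of two earlier input strings. The true system clips the bias to $[-1,1]$ and the linear model does not. Clipping is almost never needed, but no model of small rank can be accurate on typical histories and nonnegative on the exceptional ones.

Inputs are not essential for items 2 and 3. We may treat each pair $(a,o)$ as an output and run $\pi$ inside the model, which multiplies the dimension by $2n+1$. The proof of item 3 covers arbitrary distributions on $\Sigma^t$.

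\subsection{Existence of valid spectral estimates}

The obstruction comes from rare histories. It disappears if the target has low rank, and more generally under the following hypothesis, which involves only short suffixes.

\begin{definition}
An interface $F$ has \textbf{rank $r$ up to $\zeta$} if there is a subspace $S\subseteq\R^{V\cup\Sigma V}$ of dimension at most $r$ such that, for every word $w$, the vector $(F(wv))_{v\in V\cup\Sigma V}$ is within distance $\zeta F(w)$ of $S$.
\end{definition}

Every interface of rank at most $r$ satisfies this with $\zeta=0$. As the centre we use the normalized sum of all estimated rows:
\begin{equation}\label{eq:centre}
\hat c=\mathbf 1^{\top}\Bigl(\hat H+\sum_{\sigma}\hat H_\sigma\Bigr)Q,\qquad c=\hat c/(\hat c\hat\lambda).
\end{equation}
In the next two statements we assume that $F$ has rank $r$ up to $\zeta$, and that
\begin{equation}\label{eq:hyp}
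\|\hat H-H\|\le\delta,\qquad\max_\sigma\|\hat H_\sigma-H_\sigma\|\le\delta,\qquad0<s\le\min\{1,s_r(\hat HQ)\}.
\end{equation}

\begin{lemma}\label{lem:spectral}
Let $\varepsilon=64|\A|\,p\sqrt q\,(\delta+\sqrt p\,\zeta)/s^2$, and suppose that $4m\varepsilon\le1$. Then $\hat c\hat\lambda>0$, and the map $\phi(w)=h(w)Q$ with centre $c$ is an $\varepsilon$-cone reduction from $F$ to $\hat G$.
\end{lemma}

Combining this lemma with Theorem~\ref{thm:repair} gives our main result.

\begin{theorem}\label{thm:main}
Suppose that
\[
\eta_0:=\frac{256\,|\Sigma|\,p\sqrt q\,(\delta+\sqrt p\,\zeta)}{s^2}\le\eta\le1 .
\]
Then the repair of $\hat G$ with centre~\eqref{eq:centre} and rate $\eta$ is a valid linear transducer of dimension $r$, and it satisfies~\eqref{eq:dom}.
\end{theorem}

The proof uses nothing about $Q$ beyond~\eqref{eq:hyp} and $\|Q\|\le1$. We may therefore round $Q$ to a rational matrix and do everything else in exact arithmetic, so numerical error does not endanger validity. The number $s$ can be read from the data.

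Theorem~\ref{thm:main} is deterministic and applies to any way of estimating the tables. In the simplest one, we estimate $F(w)$ by running the inputs of $w$ from the initial state $N$ times. Without inputs, the same $N$ sample strings serve for all entries.

\begin{corollary}\label{cor:pac}
Let $F$ have rank $r$, let $s_r(H)\ge2s$ with $0<s\le1$, and let $\alpha,\gamma\in(0,1)$. Given
\[
N=O\!\left(\frac{t^2}{\alpha^2}\cdot\frac{|\Sigma|^2p^3q^2}{s^4}\,\ln\frac{4|\Sigma|pq}{\gamma}\right)
\]
runs per entry, a polynomial-time algorithm returns a linear transducer of dimension $r$. With probability at least $1-\gamma$, it is valid and satisfies~\eqref{eq:dom} with $\eta=\alpha/(t+2)$. In particular, it has total variation error at most $\alpha$ at horizon $t$ under every policy.
\end{corollary}

Validity costs nothing in the dependence on $t$ and $\alpha$, as the next bound holds for arbitrary estimators.

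\begin{proposition}\label{prop:optimal}
For each $k\ge1$ there is $C_k>0$ with the following property. Let $t\ge2$, and consider any estimator of the law of the first $t$ outputs that sees $N$ independent strings of length $k$. For some $F_\theta$ from Example~\ref{ex:two} with $\theta\in[0,1]$, its total variation error is at least $C_k\min\{1,t/\sqrt N\}$ with probability at least $1/4$.
\end{proposition}

\subsection{Existence of valid estimates for quantum chains}

A state on a half-infinite chain of $d$-level systems is a sequence of density matrices $\omega_n$ on $(\mathbb C^d)^{\otimes n}$, where $\omega_n$ is obtained from $\omega_{n+1}$ by tracing out the last site. We turn it into a classical process by measuring each site separately.

Choose traceless Hermitian matrices $T_1,\dots,T_{d^2}$ of Hilbert--Schmidt norm one that form a regular simplex centred at zero. Put
\[
E_o=\frac{I+T_o}{d^2},\qquad D_o=\frac Id+(d^2-1)T_o .
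\]
The $E_o$ are positive semidefinite and sum to $I$, and $\tr(E_oD_{o'})=\mathbf 1\{o=o'\}$. Write $E_w$ and $D_w$ for tensor products along a word. Then $F(w)=\tr(\omega_{|w|}E_w)$ is an interface without inputs, and $\omega_n=\sum_{|w|=n}F(w)D_w$.

If $\omega$ is finitely correlated with bond dimension $r$, then $F$ has rank at most $r$. Its tables can be estimated by measuring the first few sites of independent copies. Nonnegativity of $\tilde F$ is much weaker than positivity of the corresponding operators, but a larger rate gives both.

\begin{theorem}\label{thm:quantum}
Let $F$ arise from a state $\omega$ as above and have rank at most $r$. Assume~\eqref{eq:hyp}, and take $\zeta=0$ and $d^3\eta_0\le\eta\le1$ in Theorem~\ref{thm:main}. Then the operators $\tilde\omega_n=\sum_{|w|=n}\tilde F(w)D_w$ form a state, and
\[
\tilde\omega_n\ge(1-\eta)^{n+2}\,\omega_n\qquad\text{for every }n
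\]
in the positive semidefinite order. In particular, $\frac12\|\tilde\omega_n-\omega_n\|_1\le(n+2)\eta$.
\end{theorem}

Each $\tilde\omega_n$ is a matrix product operator of bond dimension $r$, with the same tensor at every site. For fixed dimensions, window and conditioning, $O(n^2/\alpha^2)$ copies give trace distance $\alpha$. This is the scaling obtained in~\cite{fanizza} for an estimate that need not be positive.

\section{Conclusion}\label{sec:conclusion}

\textbf{Summary.} A spectral estimate almost preserves the cone generated by the histories of the target, and the sum of the estimated rows lies well inside that cone. A small rate of restarts at this point makes the cone exactly invariant. This removes negative probabilities without increasing the dimension or restricting the class of targets. If the target is close to a linear model only on average, a valid model of polynomial dimension may not exist.

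\textbf{Limitations.} Validity holds with high probability under a rank hypothesis, and the algorithm does not certify it. As usual for spectral methods, $U$ and $V$ are given and the accuracy depends on a singular value. Some restriction of this kind is needed if learning noisy parities is hard~\cite{mossel}. We have not optimized the dependence on $|\Sigma|$, $p$ and $q$, and we report no experiments.

\textbf{Future work.} Three questions seem natural.
\begin{itemize}
\item \textbf{Conditional queries}: can the learner of~\cite{liu} be made to return a valid linear model of polynomial dimension, with no conditioning hypothesis?
\item \textbf{The cost of repair}: can the quasipolynomial bound in Theorem~\ref{thm:lower} be raised to an exponential one?
\item \textbf{Grammars}: negative values also occur in spectral parsing~\cite{cohen}. Cone reductions have an evident multilinear analogue, but normalizing a grammar is a nonlinear constraint.
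\end{itemize}

\appendix
\section{Appendix}

\subsection{Standard facts}

We use the following facts.
\begin{enumerate}
\item \textbf{Singular values.} We have $|s_r(X)-s_r(Y)|\le\|X-Y\|$. If $X\in\R^{p\times r}$ has rank $r$, then $X^+X=I$ and $\|X^+\|=1/s_r(X)$.
\item \textbf{Auerbach's lemma.} A finite-dimensional normed space has a basis of unit vectors in which every coordinate of a vector $x$ has absolute value at most $\|x\|$.
\item \textbf{Hypercontractivity}~\cite[Theorem 9.22]{odonnell}. A polynomial $f$ of degree at most $k$ on $\{\pm1\}^n$ satisfies $\|f\|_2\le e^k\|f\|_1$ under the uniform measure.
\item \textbf{Affinity.} For distributions $P,P'$, let $\mathrm{BC}(P,P')=\sum_x\sqrt{P(x)P'(x)}$. Then $1-\TV\le\mathrm{BC}\le e^{-\TV^2/2}$.
\end{enumerate}

\subsection{Deferred proofs}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Since $c\lambda=1$, we have $\tilde\xi\lambda=1$ and $\sum_o\tilde M_{(a,o)}\lambda=\lambda$ for every $a$. Thus $\tilde F$ is normalized, and it suffices to prove~\eqref{eq:dom}.

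By~\eqref{eq:read}, $\lambda$ is nonnegative on $K$. Hence $|y|\preceq\tau c$ implies $|y\lambda|\le\tau$. Fix $w$ and $a$, and put $f=F(w)$. By~\eqref{eq:step} and~\eqref{eq:read},
\[
\sum_o\phi(w)M_{(a,o)}\lambda\le\sum_o\bigl((1+\varepsilon)F(w(a,o))+\varepsilon f\bigr)=\bigl(1+(m+1)\varepsilon\bigr)f .
\]
Together with $\phi(w)\lambda\ge(1-\varepsilon)f$, this gives
\[
\phi(w)\ell_a\ge\bigl(\eta-(m+2)\varepsilon\bigr)f\ge m\varepsilon f .
\]
Using~\eqref{eq:step} again, for $\sigma=(a,o)$ we obtain
\begin{equation}\label{eq:invariant}
\phi(w)\tilde M_\sigma\succeq(1-\eta)\bigl(\phi(w\sigma)-\varepsilon fc\bigr)+\varepsilon fc\succeq(1-\eta)\phi(w\sigma).
\end{equation}
So $\tilde M_\sigma$ sends every generator of $K$ into $K$, and therefore preserves $\preceq$.

Similarly, $\xi\lambda\le1+2\varepsilon$, so $1-(1-\eta)\xi\lambda\ge\eta-2\varepsilon\ge\varepsilon$. By~\eqref{eq:init}, it follows that $\tilde\xi\succeq(1-\eta)\phi(\ew)$. Induction with~\eqref{eq:invariant} now gives $\tilde\xi\tilde M_w\succeq(1-\eta)^{|w|+1}\phi(w)$. Applying $\lambda$, and using~\eqref{eq:read} and $\varepsilon\le\eta$, proves~\eqref{eq:dom}.
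\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dist}]
Multiplying~\eqref{eq:dom} by $\pi(w)$ gives $\tilde F^\pi_t\ge(1-\eta)^{t+2}F^\pi_t$. The total variation distance is the mass of the positive part of $F^\pi_t-\tilde F^\pi_t$, which is at most $1-(1-\eta)^{t+2}\le(t+2)\eta$. The pointwise bound follows from $-\ln(1-\eta)\le2\eta$, and its expectation under $F^\pi_t$ is the bound on relative entropy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All estimates below are for sufficiently large $n$. Put
\[
T=\ln n,\qquad\kappa=\frac1{T\sqrt n},\qquad k=\Bigl\lfloor\frac{\ln n}{\ln\ln n}\Bigr\rfloor,\qquad\Lambda=2(4eT)^k\le n^{1.1}.
\]

\emph{The construction.} The system has registers $x_1,\dots,x_n,z$, all initially zero. For $i\le n$ and $b=\pm1$, the input $\mathsf{add}_{i,b}$ adds $b$ to $x_i$, and the input $\mathsf{mul}_{i,b}$ adds $\kappa bx_i$ to $z$. Both always output $+1$. The input $\mathsf{ask}$ outputs $b=\pm1$ with probability $(1+b\bar z)/2$, where $\bar z$ is $z$ clipped to $[-1,1]$, and resets the registers. This defines $F$.

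Without clipping we get a linear transducer $G$ on vectors $(x_0,x_1,\dots,x_n,z)$. It starts at $(1,0,\dots,0)$ and reads out $x_0$. The operator for $(\mathsf{add}_{i,b},+1)$ adds $bx_0$ to $x_i$, and the one for $(\mathsf{mul}_{i,b},+1)$ adds $\kappa bx_i$ to $z$. The operator for $(\mathsf{ask},b)$ returns $((x_0+bz)/2,0,\dots,0)$. The other operators are zero.

With all outputs equal to $+1$, let
\begin{align*}
U&=\{\ew,\ \mathsf{add}_{1,1}\mathsf{mul}_{1,1}\}\cup\{\mathsf{add}_{i,1}:i\le n\},\\
V&=\{\ew,\ \mathsf{ask}\}\cup\{\mathsf{mul}_{i,1}\mathsf{ask}:i\le n\}.
\end{align*}
No clipping occurs on words of length at most five, so $F$ and $F_G$ have the same tables. We have $H=XY$, where the rows of $X$ are the vectors reached by $U$. The columns of $Y$ are the functionals $x_0$, $(x_0+z)/2$ and $(x_0+z+\kappa x_i)/2$. Taking differences of rows and of columns inverts these matrices, and gives the Frobenius bounds $\|X^{-1}\|_F\le3/\kappa$ and $\|Y^{-1}\|_F\le3\sqrt n/\kappa$. Thus $s_r(H)\ge\kappa^2/(9\sqrt n)\ge n^{-2}$, which is item 1. Since $H_\sigma=XM_\sigma Y$, the estimate $\hat G$ is $G$ in another basis.

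The policy runs $n^3$ independent blocks. In each block it draws $x,y\in\{\pm1\}^n$ uniformly and plays
\[
\mathsf{add}_{1,x_1}\cdots\mathsf{add}_{n,x_n}\ \mathsf{mul}_{1,y_1}\cdots\mathsf{mul}_{n,y_n}\ \mathsf{ask}.
\]
At the last step $z=\kappa\langle x,y\rangle$. By Hoeffding's inequality, the $\ell_1$ distance between the signed and true laws of a block is
\[
e_1:=\E|z-\bar z|\le2\sqrt n\,e^{-T^2/2}.
\]
Over all blocks the distance is at most $(1+e_1)^{n^3}-1$. This proves item 2.

\emph{A dual witness.} Let $\rho=4T/\sqrt n$, and define the density $\mu(g)=\prod_i(1-\rho g_i)$ on $\{\pm1\}^n$. Its Fourier coefficients of degree $j$ equal $(-\rho)^j$. For $f$ of degree at most $k$, Cauchy--Schwarz and hypercontractivity give
\[
|\E\mu f|\le\Bigl(\sum_{j\le k}\frac{(16T^2)^j}{j!}\Bigr)^{1/2}e^k\|f\|_1\le\Lambda\|f\|_1 .
\]
By the Hahn--Banach theorem, some $\nu$ with $\|\nu\|_\infty\le\Lambda$ has the same Fourier coefficients as $\mu$ up to degree $k$. Averaging over permutations of the coordinates, we may take $\nu$ symmetric. Parseval's identity then bounds its coefficients of degree $j$ by $\Lambda\binom nj^{-1/2}$.

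Apply to both functions the noise operator that multiplies coefficients of degree $j$ by $2^{-j}$. This is an averaging operator, so the results satisfy $\mu'\ge0$ and $\|\nu'\|_\infty\le\Lambda$. The function $\psi=\mu'-\nu'$ has no coefficients of degree at most $k$. For $k<j\le n$ we have $4^j\binom nj\ge\binom nk\ge(n/k)^k$. Since $k^k\le n$, every coefficient of $\psi$ is bounded in absolute value by
\[
\rho^k+\Lambda(k/n)^{k/2}\le n^{2-k/2}=:\theta .
\]
We now regard $\mu'$, $\nu'$ and $\psi$ as functions of $(x,y)$, through $g_i=x_iy_i$. Fourier expansion shows that, for all real functions $a$ and $b$,
\begin{equation}\label{eq:witness}
|\E\,\psi\,a(x)b(y)|\le\theta\|a\|_2\|b\|_2 .
\end{equation}
Also, $1+z$ has degree one in $g$, so
\begin{equation}\label{eq:minus}
\E\,\nu'(1+z)=\E\,\mu'(1+z)=1-\kappa n\rho/2=-1 .
\end{equation}

\emph{One block.} Let $W(x,y)\ge0$ be a matrix of rank $R$ with $\E|W-(1+z)|\le1/(4\Lambda)$. We claim that $R\ge R_0:=n^{k/6-2}$.

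Take an Auerbach basis of the row space of $W$ in the $L^1$ norm. Then $W=\sum_{i\le R}a_i(x)b_i(y)$ with $\E|b_i|=1$ and $\E|a_i|\le\E W\le2$. Put $L=24\sqrt n\,R\Lambda$. Let $W'$ be obtained from $W$ by zeroing each row where some $|a_i|$ exceeds $L$, and each column where some $|b_i|$ exceeds $L$. By Markov's inequality, this affects at most a fraction $3R/L$ of the entries. Since $|1+z|\le2\sqrt n$, we get $\E|W'-(1+z)|\le1/(2\Lambda)$.

The matrix $W'$ is nonnegative, and it is a sum of $R$ products of functions bounded by $L$. By~\eqref{eq:witness} and~\eqref{eq:minus},
\[
0\le\E\,\mu'W'=\E\,\nu'W'+\E\,\psi W'\le-1+\tfrac12+\theta RL^2 .
\]
Hence $R^3\ge1/(1152\,n\Lambda^2\theta)\ge n^{k/2-6}$, as claimed.

\emph{All blocks.} Let $P'$ be any distribution on $\Sigma^t$ whose prefix--suffix matrix has rank less than $R_0$ at every cut. Let $P'_1$ be its law for one block, conditioned on a value of the earlier blocks that has positive probability. Across the cut after the $n$ $\mathsf{add}$ steps, $P'_1$ still has rank less than $R_0$, because we have only selected rows, summed columns and rescaled. Put $W(x,y)=2\cdot4^nP'_1(x,y,+1)$. The claim gives $\E|W-(1+z)|>1/(4\Lambda)$. The true block law $P_1$ therefore satisfies
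\[
\TV(P'_1,P_1)\ge\tfrac14\,\E|W-(1+\bar z)|\ge\tfrac14\Bigl(\frac1{4\Lambda}-e_1\Bigr)\ge\frac1{32\Lambda}.
\]
Thus $\mathrm{BC}(P'_1,P_1)\le e^{-1/(2048\Lambda^2)}$ for every conditioning. Summing out the blocks from last to first gives
\[
\mathrm{BC}(P',F^\pi_t)\le e^{-n^3/(2048\Lambda^2)}<e^{-\sqrt n},
\]
and so $\TV(P',F^\pi_t)>1-e^{-\sqrt n}$.

Finally, $\pi(w)$ is a product over positions, so every cut of $(F')^\pi_t$ has rank at most the rank of $F'$. Since $R_0\ge n^{\ln n/(7\ln\ln n)}$, item 3 follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
Put
\[
\Delta=\delta+\sqrt p\,\zeta,\qquad\tau=\frac{2\sqrt q\,\Delta}s,\qquad\kappa=\frac{4\tau}s=\frac{\varepsilon}{8|\A|p}.
\]
The hypothesis gives $\varepsilon\le1/4$ and $256|\Sigma|p\sqrt q\,\Delta\le s$. We let $x$ range over $\Sigma\cup\{\ew\}$, with $H_\ew=H$ and $\hat H_\ew=\hat H$. List the words $ux$, for $u\in U$, as $u_1,u_2,\dots$, keeping repetitions.

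\emph{Small vectors have small coefficients.} The matrix $HQ$ has rows $\phi(u)$, and $s_r(HQ)\ge s-\delta\ge s/2$. Hence every $y\in\R^r$ can be written as
\begin{equation}\label{eq:expand}
y=\sum_{u\in U}\gamma_u\phi(u),\qquad\gamma=y(HQ)^+,\qquad\|\gamma\|\le2\|y\|/s .
\end{equation}

\emph{Expanding a history.} Let $g(w)$ be the projection of $(F(wv))_{v\in V\cup\Sigma V}$ onto $S$. For $g\in S$ write $g_x=(g(xv))_{v\in V}$. Then $\|g_x(w)-h(wx)\|\le\zeta F(w)$. Let $B_x$ be the matrix with rows $g_x(u)$, for $u\in U$. Any two of $B_x$, $H_x$ and $\hat H_x$ differ by at most $\Delta$ in norm. In particular $s_r(B_\ew Q)\ge s/2$. The map $g\mapsto g_\ew Q$ from $S$ to $\R^r$ is therefore onto, and it is injective because $\dim S\le r$.

Fix $w$ and put $f=F(w)$, so that $\|h(w)\|\le\sqrt q\,f$. Define
\[
\alpha=\phi(w)(\hat HQ)^+,\qquad\beta=\bigl(g_\ew(w)-\alpha B_\ew\bigr)Q\,(B_\ew Q)^+ .
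\]
Then $\|\alpha\|\le\sqrt q\,f/s$, and so $\zeta f+\|\alpha\|\Delta\le\tau f$. Since $\alpha\hat HQ=h(w)Q$,
\[
\bigl(g_\ew(w)-\alpha B_\ew\bigr)Q=\bigl(g_\ew(w)-h(w)\bigr)Q+\alpha(\hat H-B_\ew)Q .
\]
This vector has norm at most $\tau f$, so $\|\beta\|\le2\tau f/s$.

By construction, $(\alpha+\beta)B_\ew Q=g_\ew(w)Q$. Injectivity gives $g(w)=\sum_u(\alpha_u+\beta_u)g(u)$, and hence $g_x(w)=(\alpha+\beta)B_x$ for every $x$. Therefore
\begin{equation}\label{eq:key}
h(wx)-\alpha\hat H_x=y_x+\beta H_x,
\end{equation}
where
\[
y_x=\bigl(h(wx)-g_x(w)\bigr)+\alpha(B_x-\hat H_x)+\beta(B_x-H_x).
\]
We have $\|y_x\|\le\tau f+\|\beta\|\Delta\le2\tau f$.

\emph{The three errors.} Take $x=\sigma$ in~\eqref{eq:key} and multiply by $Q$. This gives
\begin{equation}\label{eq:steperror}
\phi(w\sigma)-\phi(w)\hat M_\sigma=y_\sigma Q+\sum_u\beta_u\phi(u\sigma).
\end{equation}
Expanding $y_\sigma Q$ by~\eqref{eq:expand}, the right side is a combination of the $\phi(u_j)$ with coefficients at most $\kappa f$ in absolute value.

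Next take $x=\ew$ in~\eqref{eq:key} and read the coordinate $\ew$. This gives
\begin{equation}\label{eq:readerror}
F(w)-\phi(w)\hat\lambda=y_\ew(\ew)+\sum_u\beta_uF(u).
\end{equation}
The absolute value is at most $2\tau f+2p\tau f/s\le p\kappa f\le\varepsilon f$, which proves~\eqref{eq:read}.

Finally, $\|\hat\xi-\phi(\ew)\|\le\delta$. By~\eqref{eq:expand}, this error has coefficients at most $2\delta/s\le\kappa$ in absolute value.

\emph{The centre.} The vector $\hat c$ differs from $\sum_j\phi(u_j)$ by at most $(1+|\Sigma|)\sqrt p\,\delta\le s/4$. By~\eqref{eq:expand}, it is a combination of the $\phi(u_j)$ with all coefficients in $[\frac12,\frac32]$. Moreover,
\[
\sum_jF(u_j)=(1+|\A|)\sum_{u\in U}F(u)\in[2,\,2|\A|p].
\]
Using~\eqref{eq:read} and $\varepsilon\le1/4$, we get $0<\hat c\hat\lambda\le4|\A|p$. Thus
\begin{equation}\label{eq:coeffs}
c=\sum_jc_j\phi(u_j),\qquad c_j\ge\frac1{8|\A|p}.
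\end{equation}
So $c\in K$ and $\kappa\le\varepsilon c_j$ for every $j$. Comparing coefficients proves~\eqref{eq:init} and~\eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The number $\varepsilon$ in Lemma~\ref{lem:spectral} satisfies $4m\varepsilon=\eta_0\le\eta\le1$. Apply that lemma and then Theorem~\ref{thm:repair}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pac}]
The tables have at most $2|\Sigma|pq$ entries. By Hoeffding's inequality and a union bound, with probability at least $1-\gamma$ each table has Frobenius error at most
\[
\delta=\sqrt{\frac{pq}{2N}\ln\frac{4|\Sigma|pq}\gamma}.
\]
Choose $N$ so that $256|\Sigma|p\sqrt q\,\delta/s^2\le\eta=\alpha/(t+2)$. Then $\delta\le s$, so $s_r(\hat HQ)=s_r(\hat H)\ge s$. Apply Theorem~\ref{thm:main} with $\zeta=0$, followed by Corollary~\ref{cor:dist}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
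Let $\theta=1/(2^{k+1}k\sqrt N)$. Coupling the hidden bits shows that the laws of $F_\theta$ and $F_0$ on strings of length $k$ are at $\ell_1$ distance at most $k\theta$. Each such string has $F_0$-probability at least $4^{-k}$. The $\chi^2$ divergence, and hence the relative entropy, is therefore at most $4^kk^2\theta^2=1/(4N)$. By Pinsker's inequality, the laws of the two samples are within total variation $1/2$.

By~\eqref{eq:marginal}, the two laws at horizon $t$ are at distance at least
\[
\tfrac14\bigl(1-(1-\theta)^{t-1}\bigr)\ge\tfrac18\min\{1,(t-1)\theta\}.
\]
No estimate is closer than half this distance to both. The two failure probabilities thus sum to at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
Here $m=d^2$ and there is a single input, so we write $\ell$ for $\ell_a$. We use the notation of the proof of Lemma~\ref{lem:spectral}. Note that $\tr D_o=1$, $\|D_o\|\le d^2$ and $\frac1m\sum_oD_o=I/d$.

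For a real function $f$ on $\Out^n$, put $[f]_n=\sum_wf(w)D_w$. Call $f$ \emph{positive} if $[f]_n\ge0$. Positivity is preserved by the following operations:
\begin{itemize}
\item nonnegative combinations;
\item products $ww'\mapsto f(w)f'(w')$, which are tensor products;
\item summing out the last symbol, which is a partial trace;
\item fixing a prefix, $w\mapsto f(uw)$, which is a partial trace against $E_u\ge0$.
\end{itemize}
Call a function $f$ on $\Out^*$ \emph{$\theta$-small} if $\theta F\pm f$ are positive at every length. Since $0\le E_v\le I$, the operator of $w\mapsto F(wv)$ lies between $0$ and $\omega_n$. Hence $w\mapsto h(w)b$ is $\sqrt q\,\|b\|$-small for every column vector $b$.

As $\zeta=0$, we have $g_x(w)=h(wx)$ and $B_x=H_x$. The vectors in~\eqref{eq:key} become
\[
\alpha=h(w)Q(\hat HQ)^+,\qquad\beta=\alpha(\hat H-H)Q(HQ)^+,\qquad y_x=\alpha(H_x-\hat H_x).
\]
Both $\beta$ and $y_\sigma Q(HQ)^+$ equal $h(w)$ times a fixed matrix of norm at most $2\delta/s^2$, so their coordinates are $(\kappa/4)$-small. So is $y_\ew(\ew)$. By~\eqref{eq:readerror}, the function $\phi\hat\lambda-F$ is $\varepsilon$-small. By~\eqref{eq:steperror} and~\eqref{eq:coeffs},
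\[
\phi(w)\hat M_o=\phi(wo)+\sum_jb_{o,j}(w)\,\phi(u_j),
\]
where each $b_{o,j}$ is $\varepsilon c_j$-small.

The numbers $c_j\phi(u_j)\hat\lambda$ are nonnegative and sum to one. Substituting into the definition of $\ell$ shows that $\phi\ell-\eta F$ is $(m+2)\varepsilon$-small. The repaired operators satisfy
\begin{equation}\label{eq:renewal}
\phi(w)\tilde M_o=(1-\eta)\phi(wo)+\sum_jk_j(wo)\,\phi(u_j),
\end{equation}
where $k_j(wo)=\frac{c_j}m\phi(w)\ell+(1-\eta)b_{o,j}(w)$.

We claim that each $k_j$ is positive. If $\pm X\le P$ and $\pm Y\le P'$, then
\[
2(P\otimes P'+X\otimes Y)=(P+X)\otimes(P'+Y)+(P-X)\otimes(P'-Y)\ge0 .
\]
It follows that
\begin{align*}
[k_j]_{n+1}&=c_j[\phi\ell]_n\otimes\frac Id+(1-\eta)\sum_o[b_{o,j}]_n\otimes D_o\\
&\ge c_j\Bigl(\frac{\eta-(m+2)\varepsilon}d-md^2\varepsilon\Bigr)\,\omega_n\otimes I .
\end{align*}
This is positive semidefinite because $\eta\ge4md^3\varepsilon$.

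Next we show by induction on $n$ that, as a function of $w\in\Out^n$, the vector $\tilde\xi\tilde M_w$ is $(1-\eta)^{n+1}\phi(w)$ plus a finite sum of terms
\[
f(w_1\cdots w_i)\,\phi(u\,w_{i+1}\cdots w_n),
\]
with $0\le i\le n$, $f$ positive and $u$ a fixed word. For $n=0$ this is the relation $\tilde\xi\succeq(1-\eta)\phi(\ew)$ from the proof of Theorem~\ref{thm:repair}. For the inductive step, apply~\eqref{eq:renewal} to each term, including the leading one. The new coefficients have the form $f(w_1\cdots w_i)\,k_j(u\,w_{i+1}\cdots w_no)$, and these are positive by the closure properties above.

Finally we apply $\hat\lambda$. Both $\phi\hat\lambda-(1-\varepsilon)F$ and $\phi\hat\lambda$ are positive, so $\tilde F-(1-\eta)^{n+1}(1-\varepsilon)F$ is positive on $\Out^n$. This gives $\tilde\omega_n\ge(1-\eta)^{n+2}\omega_n\ge0$. The operators $\tilde\omega_n$ have trace one and are consistent, because $\tilde F$ is normalized and $\tr D_o=1$. Thus $\tilde\omega_n$ is a mixture of $\omega_n$, with weight $(1-\eta)^{n+2}$, and another density matrix. The bound on the trace distance follows.
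\end{proof}

\end{document}
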